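\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{times}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\opt}{OPT}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\leak}{leak}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\polylog}{polylog}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vone}{\vec{1}}
\newcommand{\lmin}{\lambda_{\min}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title{The Cost of Diameter Reduction for Linear and Semidefinite Covering Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Diameter reduction was introduced by Wang, Rao and Mahoney~\cite{WRM16} to make covering
linear programs as easy to accelerate as packing linear programs. It enlarges the program by
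a logarithmic factor, and its authors suggested that it may apply to other problems. We study
how far it can be improved and extended. We allow any covering reformulation that maps back
to the original program by a nonnegative linear map and that has, for every cost vector in
$[1,2]^n$, a $(1+\epsilon)$-approximate solution of constant coordinate-wise diameter.
For linear programs with $n$ variables and $N$ non-zeros, we show that $\Omega(n\log n)$
variables and $\Omega(N\log n)$ non-zeros are necessary in the worst case, already for a small
constant $\epsilon$. The original construction is therefore optimal up to a constant factor
whenever $n^{-O(1)}\le\epsilon\le10^{-5}$.
For covering semidefinite programs the cost is polynomial. For inputs of order at most $n$,
small constant $\epsilon$, and reformulations of order at most $d\ge n$, the worst-case number of
variables is $n+n^2/\log d$ up to poly-log factors. For reformulations of order at most $n$ and
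$n^{-O(1)}\le\epsilon\le1/400$, it is $n^2/\epsilon$ up to poly-log factors. An exact
reduction can require size $2^{\Omega(n^{1/4})}$. All the lower bounds are unconditional.
\end{abstract}

\section{Introduction}

A covering program is given by positive semidefinite (PSD) matrices $A_1,\ldots,A_n$ of order
$m$ and a cost vector $c$. It asks for
\begin{equation}\label{eq:cover}
\opt(c)=\min_{x\in K}c^Tx,\qquad K=\Big\{x\ge0:\sum_i x_iA_i\succeq I\Big\},
\end{equation}
where we always assume $K\neq\emptyset$. If the $A_i$ are diagonal, this is the covering linear
program (LP) $\min_{x\ge0}\{c^Tx:Ax\ge\vone\}$, and we write $N$ for the number of non-zeros of
$A$. In general it is a covering semidefinite program (SDP). The corresponding packing
constraint, $\sum_ix_iA_i\preceq I$, forces $x_i\|A_i\|\le1$ for each $i$, where $\|\cdot\|$
is the operator norm. A covering constraint forces no such bound on the coordinate-wise
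diameter.

This difference matters for first-order methods. Allen-Zhu and Orecchia~\cite{AO19} obtained
running time $\tilde O(N/\epsilon)$ for packing LPs, but $\tilde O(N/\epsilon^{1.5})$ for
covering LPs. Wang, Rao and Mahoney~\cite{WRM16} closed the gap by a \emph{diameter reduction}.
They replace each variable by one copy for each dyadic scale, and they truncate the
coefficients of each copy. The new covering LP has an optimal solution with
$x_i\|A_i\|\le2$, so the packing solver applies to it. The copies account for one logarithmic
factor in their running time bound.

Later lower bounds concern the dependence on $\epsilon$. Kyng, Wang and Zhang~\cite{KWZ20}
proved conditional time lower bounds. Diakonikolas and Kornowski~\cite{DK26} showed that the
deterministic matrix-vector complexity is $\tilde\Theta(1/\epsilon)$. In the semidefinite case,
width-independent solvers are known for packing SDPs and their duals~\cite{JY11,ALO16}. (These
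duals have a matrix variable. They are sometimes also called covering SDPs, but they differ
from~\eqref{eq:cover}.) Much less is known about~\eqref{eq:cover}; see
\cite[Section 5.5.2]{Ovs26} for a recent account. A diameter reduction would be a natural first
step towards accelerated solvers for it.

In this paper, we ask how small a diameter reduction can be, for LPs and for SDPs. We use the
following definition, which permits much more than copying and truncating.

\begin{definition}\label{def:red}
Let $\epsilon\ge0$ and $D\ge2$. An \emph{$(\epsilon,D)$-reduction} of~\eqref{eq:cover} with $k$
\emph{columns} and \emph{order} $d$ consists of PSD matrices $B_1,\ldots,B_k$ of order $d$ and
vectors $\pi_1,\ldots,\pi_k\in\R^n_{\ge0}$. Writing $B(y)=\sum_ly_lB_l$ and
$\Pi y=\sum_ly_l\pi_l$, we require:
\begin{enumerate}
\item[(R1)] $\|B_l\|\le D$ for all $l$.
\item[(R2)] If $y\ge0$ and $B(y)\succeq I$, then $\Pi y\in K$.
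\item[(R3)] For each $c\in[1,2]^n$, some $y\in[0,1]^k$ has $B(y)\succeq I$ and
$c^T\Pi y\le(1+\epsilon)\opt(c)$.
\end{enumerate}
The reduction is \emph{linear} if the $B_l$ are diagonal. We then view it as a $d\times k$
matrix $B$ with $\nnz(B)$ non-zeros.
\end{definition}

Conditions (R1) and (R3) are the diameter property, with each variable rescaled so that its
upper bound is $1$. Some variation in the costs is needed, since for a single cost vector an
optimal solution would itself be a reduction with one column. The construction
of~\cite{WRM16} is a linear $(0,2)$-reduction of size polynomial in the bit length of the input.
With scales in base $D$, and with the negligible scales dropped, it is a linear
$(\epsilon,D)$-reduction that multiplies $n$ and $N$ by
$\lceil\log(4n/\epsilon)/\log D\rceil$. Our results are as follows.

\begin{itemize}
\item
For LPs, the logarithm is necessary. We give a covering LP for which every
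$(10^{-5},D)$-reduction has $\Omega(n\log n/\log D)$ columns, and every linear one has
$\Omega(N\log n/\log D)$ non-zeros (Theorem~\ref{thm:lp}). Both bounds are tight up to a
constant factor for $D\le n$ and $n^{-O(1)}\le\epsilon\le10^{-5}$. In particular, no linear
reduction removes this factor from the running time bound of~\cite{WRM16}.
\item
For SDPs, the cost is polynomial (Theorems~\ref{thm:sdp} and~\ref{thm:upper}). Take $D=2$ and
$m\le n$. For fixed $\epsilon\in(0,10^{-5}]$ and order at most $d$, where $d\ge n$, the
worst-case number of columns is
\[
n+\frac{n^2}{\log d}
\]
up to $\polylog n$ factors. A nearly linear number of columns thus requires nearly exponential
order. For $n^{-O(1)}\le\epsilon\le1/400$ and order at most $n^t$, with $t\ge1$ fixed, at least
$n^2\epsilon^{-1/t}/\polylog n$ columns can be necessary, which is tight for $t=1$. Finally, an
exact reduction can require $2^{\Omega(n^{1/4})}$ columns or order.
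\end{itemize}

These are bounds on reformulations, and they do not bound the running time of arbitrary
algorithms. For $t>1$ we leave open the exact power of $1/\epsilon$, which lies between $1/t$
and $1$. We know of no earlier lower bound for diameter reduction. Lower bounds on extension
complexity, such as~\cite{LRS15,PP26}, do not give one, because our feasible regions have small
descriptions to begin with.

Section~\ref{sxn:high-level} describes the obstacles and the earlier ideas that we use.
Section~\ref{sxn:lp} treats LPs, and Section~\ref{sxn:sdp} treats SDPs.
Appendix~\ref{App:proofs} contains the version of the construction of~\cite{WRM16} quoted
above. Throughout, $\log$ is in base $2$, and $x(S)=\sum_{i\in S}x_i$.

\section{High-level Description of the Obstacles}
\label{sxn:high-level}

The reduction of~\cite{WRM16} rests on a fact about nonnegative numbers:
\begin{equation}\label{eq:scalar}
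\sum_ig_i\ge1\quad\Longrightarrow\quad\sum_i\min\{g_i,1\}\ge1 .
\end{equation}
A copy at too coarse a scale loses coverage to truncation, and a copy at too fine a scale runs
into its upper bound. This suggests that every scale is needed. However, a general reduction
may bundle many variables in one column, and it may replace the constraints by others that imply
them. We defeat bundling by having far more optimal solutions at each scale than there are
columns. To count non-zeros, we add constraints with small common intersections, so that one
row of the reduction can help to imply only three of them at each scale.

For matrices, \eqref{eq:scalar} is false. The two matrices $\frac12(1,\pm R)^T(1,\pm R)$ sum to
$\mathrm{diag}(1,R^2)$. If their eigenvalues are truncated at $D$, the first diagonal entry of
the sum falls to at most $2D/(1+R^2)$. This example alone proves little, since a reduction can
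bundle the two matrices or use unrelated ones of larger order. Our instance consists of many
parallel chains of edges, each with too many paths to bundle. Every chain then gives a
decomposition of a matrix $\succeq I$ into pieces, each of which almost misses part of that
chain. If there are few columns, the pieces have small norm, and we can select one piece per
chain so that the sum is still well above zero. The selected pieces almost miss a cut, which
contradicts (R2).

The qualitative phenomenon goes back to the exponential lower bound of Pudl\'ak and
Sgall~\cite{PS98} for monotone dependency programs, and the form $n/\log d$ of our loss was
suggested by Nayak's bound for quantum random access codes~\cite{Nay99}. Selecting one matrix
per group by the matrix Chernoff bound is standard; see~\cite{BLS24}. To capture the dependence
on $\epsilon$, we need a selection lemma for norms too large for that bound. We prove one using
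the barrier method of Batson, Spielman and Srivastava~\cite{BSS12}, with a general power in the
potential as in~\cite{ALO15}.

For the upper bound, we show that~\eqref{eq:scalar} becomes approximately true on tensor
powers. This is in the spirit of the truncation of many-body Hamiltonians in~\cite{AKLV13}. Here
we have to truncate $n$ non-commuting terms at once.

\section{Optimality of Diameter Reduction for Covering LPs}
\label{sxn:lp}

Our hard instances exist for a sequence of values of $n$ with bounded ratios. Adding variables
with $A_i=0$ extends the bounds to all large $n$, since deleting those coordinates from the
$\pi_l$ gives a reduction of the original instance. We use this remark in
Section~\ref{sxn:sdp} as well.

\begin{theorem}\label{thm:lp}
For all large $n$, there is a covering LP with $n$ variables, at most $n$ constraints and
$N=\Theta(n^{9/8})$ non-zeros with the following property. For $\epsilon\le10^{-5}$ and
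$D\ge2$, every $(\epsilon,D)$-reduction, of any order, has $\Omega(n\log n/\log D)$ columns.
Every linear $(\epsilon,D)$-reduction has $\Omega(N\log n/\log D)$ non-zeros.
\end{theorem}

We first show that every reduction is subject to truncation, whether or not it was built by
truncating.

\begin{lemma}\label{lemma:dual}
Let $a\ge0$ satisfy $a^Tx\ge1$ on $K$. For any $(\epsilon,D)$-reduction,
\begin{equation}\label{eq:homog}
\lmin(B(y))\le a^T\Pi y\qquad\text{for all }y\ge0,
\end{equation}
and there is a PSD matrix $\rho$ of trace $1$ with $\tr(\rho B_l)\le\min\{D,a^T\pi_l\}$ for all
$l$. In particular, $y\ge0$ and $B(y)\succeq I$ imply $\sum_ly_l\min\{D,a^T\pi_l\}\ge1$.
\end{lemma}
\begin{proof}
If $\lmin(B(y))>0$, apply (R2) to $y/\lmin(B(y))$; otherwise~\eqref{eq:homog} is trivial. Hence
$\max_y\min_\rho\sum_ly_l(\tr(\rho B_l)-a^T\pi_l)\le0$, where $y$ ranges over the probability
simplex. The minimax theorem gives one $\rho$ with $\tr(\rho B_l)\le a^T\pi_l$ for all $l$, and
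(R1) gives $\tr(\rho B_l)\le D$. The last claim follows from $\tr(\rho B(y))\ge1$.
\end{proof}

We now define the instance. Let $r$ be a large power of two. Let $P$ be the set of the $r^8$
polynomials of degree less than $8$ over $\mathbb F_r$, which we call \emph{points}. Let
$\mathcal R$ be the family of the $r^2$ sets $\{f\in P:f(\alpha)=\beta\}$. Each has $r^7$ points,
each point lies in a $1/r$ fraction of them, and any four of them share at most $r^4$ points. Let
$S=\{r^2,2r^2,4r^2,\ldots,r^3\}$ be the set of \emph{scales}, and let $L=|S|=\log r+1$. For each
$s\in S$, fix a partition of $P$ into $s$ \emph{groups} of equal size. The variables are
$x\in\R^P_{\ge0}$ and $z\in\R^S_{\ge0}$, and the constraints are
\begin{align}
x(P)\ge1,\qquad z(S)&\ge1,\label{eq:total}\\
s\,x(G)+z(S\setminus\{s\})&\ge1&&\text{for each scale $s$ and each of its groups $G$},\label{eq:group}\\
2r\,x(R)&\ge1&&\text{for each }R\in\mathcal R.\label{eq:dense}
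\end{align}
Thus $n=r^8+L$ and $N=\Theta(r^9)$.

Fix an $(\epsilon,D)$-reduction, and delete any column with $B_l=0$. If $k>r^9L$, both claims of
the theorem hold, so assume $k\le r^9L$. Let $\xi_l$ be the $x$-part of $\pi_l$, and let
$w_l=\xi_l(P)$. Call column $l$ \emph{sharp} if $w_l>0$ and some point $i(l)$ has
$\xi_{l,i(l)}\ge0.98w_l$.

Fix a scale $s$. Let $T$ contain one uniformly random point from each of its groups, chosen
independently. Call $T$ \emph{good} if $|T\cap R|\ge s/(2r)$ for all $R\in\mathcal R$, and every
column with $\xi_l(T)\ge0.99w_l>0$ is sharp.

\begin{lemma}\label{lemma:good}
For large $r$, the set $T$ is good with probability at least $7/8$.
\end{lemma}
\begin{proof}
The count $|T\cap R|$ is a sum of independent indicators with mean $s/r\ge r$. It is below half
its mean with probability at most $e^{-r/8}$. If column $l$ is not sharp and
$\xi_l(T)\ge0.99w_l>0$, then, summing over ordered pairs,
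\[
\sum_{i\ne i'\in T}\xi_{l,i}\xi_{l,i'}\ge\xi_l(T)\big(\xi_l(T)-\max_i\xi_{l,i}\big)\ge0.0099w_l^2 .
\]
The left side has expectation at most $(s/r^8)^2w_l^2\le r^{-10}w_l^2$. By Markov's inequality and
a union bound, $T$ fails to be good with probability at most
$r^2e^{-r/8}+102kr^{-10}=o(1)$.
\end{proof}

For good $T$, give cost $1$ to $z_s$ and to the points of $T$, and cost $2$ to all other
variables. Let $y=y(s,T)$ be given by (R3). Say that column $l$ \emph{fits} if it is sharp and
\[
i(l)\in T,\qquad sw_l\le2D,\qquad sy_lw_l\le3 .
\]
If $T$ is not good, set $y=0$ and let no column fit.

\begin{lemma}\label{lemma:fit}
If $T$ is good, then $1\le\sum_ly_lw_l\le1+2\epsilon$, and the columns that do not fit contribute
at most $205\epsilon$ to this sum.
\end{lemma}
\begin{proof}
Putting $1$ on $z_s$ and $1/s$ on each point of $T$ is feasible and costs $2$. Let
$(x,z)=\Pi y$, so that $x(P)=\sum_ly_lw_l$, and let
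$\omega=x(P\setminus T)+z(S\setminus\{s\})$. The cost of $(x,z)$ is
$x(P)+z(S)+\omega\le2+2\epsilon$. By~\eqref{eq:total}, we get the first claim and
\begin{equation}\label{eq:budget}
x(P)-1+\omega\le2\epsilon .
\end{equation}

Let $\kappa_l=\sum_{i\in T}\min\{\xi_{l,i},D/s\}\le w_l$. For a group $G$ with $G\cap T=\{i\}$,
Lemma~\ref{lemma:dual} applied to~\eqref{eq:group} gives
\[
1\le\sum_ly_l\min\{D,s\xi_{l,i}\}+s\,x(G\setminus T)+z(S\setminus\{s\}).
\]
Averaging over the $s$ groups gives $1\le\sum_ly_l\kappa_l+\omega$. By~\eqref{eq:budget},
$\sum_ly_l(w_l-\kappa_l)\le2\epsilon$, so the columns with $\kappa_l<0.99w_l$ contribute at most
$200\epsilon$. Any other column with $w_l>0$ has $\xi_l(T)\ge0.99w_l$. It is therefore sharp, with
$i(l)\in T$. It also has $0.99w_l\le\kappa_l\le D/s+0.02w_l$, so $sw_l\le2D$.

If such a column does not fit, then $sy_lw_l>3$, and so $x_{i(l)}>2/s$. Summing~\eqref{eq:group}
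over the groups with $x_i<1/s$ gives $\sum_{i\in T}(1/s-x_i)_+\le\omega$. Hence
$\sum_{i\in T}(x_i-1/s)_+\le x(T)-1+\omega\le2\epsilon$. The points of $T$ with $x_i>2/s$ thus have
total weight at most $4\epsilon$, and these last columns contribute at most
$4\epsilon/0.98\le5\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lp}]
Let $g_s(l)=\min\{sw_l,3\}$ if $sw_l\le2D$, and let $g_s(l)=0$ otherwise. Each point lies in $T$
with probability $s/r^8$, and the scales are powers of two. Therefore
\begin{equation}\label{eq:charge}
\E_T\big[y_lw_l\mathbf 1_{l\text{ fits}}\big]\le\frac{g_s(l)}{r^8},
\qquad
\sum_{s\in S}g_s(l)\le6+3(\log D+1)\le12\log D .
\end{equation}
Lemmas~\ref{lemma:good} and~\ref{lemma:fit} now give $\sum_lg_s(l)\ge r^8/2$ for each $s$. Summing
over $s$ yields $k\ge r^8L/(24\log D)$, the first claim.

Now let the reduction be linear. For $R\in\mathcal R$, apply Lemma~\ref{lemma:dual}
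to~\eqref{eq:dense}. The diagonal of $\rho$ is a probability distribution $\lambda^R$ on the rows
of $B$ with
\begin{equation}\label{eq:farkas}
\sum_j\lambda^R_jB_{jl}\le2r\,\xi_l(R)\qquad\text{for all }l.
\end{equation}
Let $F(R)$ be the random set of columns that fit and have $i(l)\in R$. Define
\[
\leak(j,R,s)=\E_T\sum_{l\notin F(R)}y_lB_{jl},
\]
and say that row $j$ \emph{serves} $(R,s)$ if $\leak(j,R,s)\le1/8$.

\emph{A row serves at most three sets at each scale.} Given four sets, $T$ meets their
intersection with probability at most $r^4s/r^8\le1/r$. So with probability greater than $1/2$,
the set $T$ is good and misses the intersection. In that event $\sum_ly_lB_{jl}\ge1$, and no column
lies in all four sets $F(R)$. The four leaks therefore sum to more than $1/2$.

\emph{Many rows serve.} Let $\mu(R,s)$ be the $\lambda^R$-probability of the rows that serve
$(R,s)$. For uniformly random $R$, the mean of $2r\,\xi_l(R)$ is $2w_l$. For a sharp column, the
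mean of $2r\,\xi_l(R)\mathbf 1_{i(l)\notin R}$ is at most $0.04w_l$. By~\eqref{eq:farkas} and
Lemma~\ref{lemma:fit},
\[
\E_R\sum_j\lambda^R_j\leak(j,R,s)\le410\epsilon+0.04(1+2\epsilon)<0.05 .
\]
Markov's inequality gives $\E_R\,\mu(R,s)\ge1/2$.

\emph{Serving rows have many non-zeros.} Let $U(R,s)$ be the set of columns with a non-zero in some
row that serves $(R,s)$. Each such row $j$ has
$\E_T\sum_{l\in F(R)}y_lB_{jl}\ge7/8-1/8$. Multiply by $\lambda_j^R$, sum over these rows, and
use~\eqref{eq:farkas} and~\eqref{eq:charge}:
\[
\frac34\mu(R,s)\le\sum_{l\in U(R,s)}2rw_l\,\E_T\big[y_l\mathbf 1_{l\text{ fits}}\big]
\le\frac2{r^7}\sum_{l\in U(R,s)}g_s(l).
\]
Sum over $R$ and $s$. At each scale, a non-zero $B_{jl}$ puts $l$ into at most three sets
$U(R,s)$. Hence
\[
\frac3{16}r^9L\le\sum_{s,R}\ \sum_{l\in U(R,s)}g_s(l)\le36\nnz(B)\log D ,
\]
which is the second claim.
\end{proof}

\section{Diameter Reduction for Covering SDPs}
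\label{sxn:sdp}

In Section~\ref{sxn:prelim} we define the hard instance, and in Section~\ref{sxn:tradeoff} we
state the bounds. The lower bounds come from a random selection step
(Section~\ref{sxn:random}) and a greedy selection step (Section~\ref{sxn:greedy}).
Section~\ref{sxn:upper} gives the matching constructions.

\subsection{Preliminaries and the Hard Instance}
\label{sxn:prelim}

We use three known inequalities for PSD matrices of order at most $d$.
\begin{itemize}
\item The matrix Chernoff bound~\cite[Theorem 5.1.1]{Tro15}: if the $X_i$ are independent,
$\|X_i\|\le W$, and $\mu=\lmin(\E\sum_iX_i)$, then
$\Pr[\lmin(\sum_iX_i)<\mu/2]\le de^{-\mu/(8W)}$.
\item Rotfel'd's inequality~\cite{Rot69}: $\tr\phi(X+X')\le\tr\phi(X)+\tr\phi(X')$ for concave
increasing $\phi$ on $[0,\infty)$ with $\phi(0)=0$.
\item The Lieb--Thirring inequality~\cite{LT76}: $\tr(Z^{1/2}UZ^{1/2})^p\le\tr(Z^pU^p)$ for
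$p\ge1$.
\end{itemize}

Let $q$ be even, $h\ge2$ and $0<\epsilon\le1$. Join a ground node to a terminal node $*$ by $q$
internally disjoint \emph{chains}. Each chain has $h$ \emph{stages} in series, and each stage
consists of two parallel edges, labelled $0$ and $1$. There is a variable $x_e$ for each of the
$n=2qh$ edges. Let $\eta$ be the largest power of $1/4$ that is at most $\epsilon/n$. The program
$\mathcal G(q,h,\epsilon)$ requires
\begin{equation}\label{eq:graph}
\sum_{e=uu'}x_e(v_u-v_{u'})^2\ge v_*^2+\eta\sum_{u\text{ internal}}v_u^2
\end{equation}
for every function $v$ on the nodes that vanishes at the ground. Rescaling the internal
coordinates by $\sqrt\eta$ puts this in the form~\eqref{eq:cover}, with integer matrices of rank
one and order $q(h-1)+1\le n$. It is a weighted version of the usual problem of buying edge
weights to obtain a spectral gap~\cite{SBXD06}.

A path from the ground to the terminal is a pair $(b,\sigma)$ with $b\in[q]$ and
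$\sigma\in\{0,1\}^h$. Let $\off_{b,\sigma}(x)$ be the total weight of $x$ outside this path. Given
sets of stages $J_1,\ldots,J_q\subseteq[h]$, let $C=C(J_1,\ldots,J_q)$ consist of both edges of
stage $j$ of chain $b$, for all $b$ and all $j\in J_b$.

Fix an $(\epsilon,D)$-reduction of $\mathcal G(q,h,\epsilon)$. The \emph{home} of column $l$ is a
chain on which $\pi_l$ has the most weight. Its \emph{pattern} $\tau_l\in\{0,1\}^h$ picks, in each
stage of that chain, the edge on which $\pi_l$ is larger. Ties are broken arbitrarily.

\begin{lemma}\label{lemma:graph}
The following hold.
\begin{enumerate}
\item If $|J_b|\ge\zeta>0$ for all $b$, then $\lmin(B(y))\le(\Pi y)(C)/\zeta^2$ for all $y\ge0$.
\item For each path there is $y^{b,\sigma}\in[0,1]^k$ with $B(y^{b,\sigma})\succeq I$ and
$\off_{b,\sigma}(\Pi y^{b,\sigma})\le3\epsilon h^2$.
\item If the home of $l$ is not $b$, or if $\sigma$ differs from $\tau_l$ at every stage in $J_b$,
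then $\pi_l(C)\le2\off_{b,\sigma}(\pi_l)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For part 1, let $v$ rise by $1/|J_b|$ across each stage of chain $b$ in $J_b$, and stay constant
across the other stages. Then~\eqref{eq:graph} gives $x(C)\ge\zeta^2$ on $K$, and we
apply~\eqref{eq:homog}. Taking every $J_b=[h]$ also shows that $\vone^Tx\ge h^2$ on $K$.

For part 2, use cost $1$ on the path and $2$ elsewhere. By Cauchy--Schwarz, weight $h$ on each edge
of the path covers the term $v_*^2$. In the same way, weight $\eta h^2/2$ on every edge covers the
other terms. So $\opt(c)\le(1+\epsilon)h^2$, and (R3) gives $x=\Pi y^{b,\sigma}\in K$ with
$\vone^Tx+\off_{b,\sigma}(x)\le(1+3\epsilon)h^2$. Now use $\vone^Tx\ge h^2$.

For part 3, if the home is not $b$, then at least half the weight of $\pi_l$ is outside chain $b$.
Otherwise the path takes the lighter edge in each stage in $J_b$, and it avoids the other chains.
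\end{proof}

Fewer than $q/2$ chains are home to more than $2k/q$ columns. Fix a set $Q$ of $q/2$ chains, each
home to at most $2k/q$ columns, and put
\[
W=2kD/q .
\]
If $b\in Q$ and $y\in[0,1]^k$ is supported on columns with home $b$, then $\|B(y)\|\le W$.

\subsection{A Trade-off between Columns and Order}
\label{sxn:tradeoff}

Our results for SDPs are the next two theorems.

\begin{theorem}\label{thm:sdp}
For all large $n$, each of the following holds for some covering SDP with $n$ matrices of rank at
most one and order at most $n$.
\begin{enumerate}
\item Every $(1/400,D)$-reduction of order $d$ has
$kD=\Omega\big(n^2/(\log^2n\,\log2d)\big)$.
\item Given constants $a>0$ and $t\ge1$, and given $\epsilon\in[n^{-a},1/400]$, every
$(\epsilon,D)$-reduction of order at most $n^t$ has $kD\ge n^2\epsilon^{-1/t}/\polylog n$. Here the
SDP depends on $a$ and $\epsilon$, and the threshold on $n$ and the poly-log factor depend on $a$
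and $t$.
\item The entries are integers of $O(\sqrt n)$ bits, and every $(0,D)$-reduction of order $d$ has
$\max\{kD,d\}\ge2^{\Omega(n^{1/4})}$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:upper}
Let $0<\epsilon\le1$. Every covering SDP with $n$ matrices of order $m$ has an
$(\epsilon,2)$-reduction of order $m$ with $O(n^2/\epsilon)$ columns. For every integer $t\ge1$, it
also has one of order $m^t$ with
\[
O\Big(\frac n\epsilon\Big(1+\frac n{\epsilon t}\Big)\log\frac{2n}\epsilon\Big)
\]
columns.
\end{theorem}

For fixed $\epsilon$ and $m\le n\le d$, the choice $t=\lfloor\log d/\log n\rfloor$ gives
$(n+n^2/\log d)\polylog n$ columns. For $\epsilon\le10^{-5}$, this matches
Theorem~\ref{thm:lp} and part 1 of Theorem~\ref{thm:sdp}. The first construction matches part 2
with $t=1$.

Theorem~\ref{thm:sdp} follows from two bounds on $\mathcal G(q,h,\epsilon)$. In both, we consider an
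$(\epsilon,D)$-reduction with $k$ columns and order at most $d$.

\begin{lemma}\label{lemma:random}
If $\epsilon\le1/400$ and $h\ge8\ln(8q)$, then $kD\ge q^2/(32\ln4d)$.
\end{lemma}

\begin{lemma}\label{lemma:greedy}
Let $\ell=\ln(2d/\epsilon)$, $\Lambda=q/(64h\ell)$ and $\delta=400\epsilon h^3\ell$. If
$\delta\le1/2$, then
\[
k\ge2^h\qquad\text{or}\qquad kD\ge\frac q2\,\Lambda^{1+\ln(1/\delta)/\ln(2d)} .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:sdp}]
Part 1 is Lemma~\ref{lemma:random} with $\epsilon=1/400$ and $h=\lceil8\ln(8q)\rceil$.

For part 2, take $h=\Theta(\log n)$ with $h\ge8\ln(8n)$ and $2^h\ge n^{2+a}$. Take
$q=\Theta(n/h)$ and $d=\lfloor n^t\rfloor$. Then $\Lambda\ge n/\polylog n$ and
$\epsilon\le\delta\le\epsilon\polylog n$. If $\delta>1/2$, then $1/\epsilon\le\polylog n$ and
Lemma~\ref{lemma:random} suffices. Otherwise, use Lemma~\ref{lemma:greedy}. We have
$\ln\Lambda/\ln(2d)\ge1/t-O(\log\log n/\log n)$ and $\ln(1/\delta)\le a\ln n$, so
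\[
\Lambda^{\ln(1/\delta)/\ln(2d)}=\delta^{-\ln\Lambda/\ln(2d)}\ge\epsilon^{-1/t}/\polylog n .
\]

For part 3, take $q=256h^3$, $\epsilon=4^{-h^2}$ and $d=2^{h-1}$, so that $n=512h^4$. The entries
are at most $1/\eta\le4n/\epsilon$ in absolute value. For large $h$ we have $\ell\le2h^2$,
$\Lambda\ge2$ and $\delta\le2^{-h^2}$. A $(0,D)$-reduction is also an $(\epsilon,D)$-reduction. By
Lemma~\ref{lemma:greedy}, if its order is at most $2^{h-1}$, then $kD\ge2^h$.
\end{proof}

\subsection{Random Selection Step}
\label{sxn:random}

\begin{proof}[Proof of Lemma~\ref{lemma:random}]
Suppose that $kD<q^2/(32\ln4d)$. Choose $J_1,\ldots,J_q\subseteq[h]$ uniformly and independently.
Write $\tau\oplus J$ for the pattern $\tau$ flipped on $J$. For $b\in Q$, define
\[
\hat y^b_l=\begin{cases}
y_l^{b,\tau_l\oplus J_b}&\text{if the home of $l$ is $b$},\\
\E_\sigma\,y_l^{b,\sigma}&\text{otherwise},
\end{cases}
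\qquad\qquad\hat y=\sum_{b\in Q}\hat y^b ,
\]
where $\sigma$ is uniform in $\{0,1\}^h$.

For each $l$, the pattern $\tau_l\oplus J_b$ is uniform. Hence
$\E\hat y^b=\E_\sigma y^{b,\sigma}$, and $\E B(\hat y)\succeq(q/2)I$. The matrix $B(\hat y)$ is a sum
of independent PSD matrices of norm at most $W$, one for each $b\in Q$, and a fixed PSD matrix. We
split the latter into equal pieces of norm at most $W$. The matrix Chernoff bound gives
\[
\Pr[\lmin(B(\hat y))<q/4]\le de^{-q/(16W)}=de^{-q^2/(32kD)}\le1/4 .
\]

By part 3 of Lemma~\ref{lemma:graph}, in both cases of the definition,
\[
\E[\hat y^b_l\pi_l(C)]\le2\,\E_\sigma[y_l^{b,\sigma}\off_{b,\sigma}(\pi_l)] .
\]
Summing over $l$ and $b\in Q$, part 2 gives $\E[(\Pi\hat y)(C)]\le3\epsilon qh^2$. So
$(\Pi\hat y)(C)>6\epsilon qh^2$ with probability at most $1/2$. Finally, by Hoeffding's inequality,
some $|J_b|$ is less than $h/4$ with probability at most $qe^{-h/8}\le1/8$.

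Some outcome avoids all three events. For it, part 1 of Lemma~\ref{lemma:graph} with $\zeta=h/4$
gives $q/4\le96\epsilon q$. This is false for $\epsilon\le1/400$.
\end{proof}

\subsection{Greedy Selection Step}
\label{sxn:greedy}

The Chernoff bound says nothing once $W>q$. In that range we use the potential
$\Phi(Y)=\tr Y^{-p}$. The next lemma bounds its decrease from below by a subadditive function of
the matrix that is added.

\begin{lemma}\label{lemma:step}
Let $p,W,\Lambda>0$ and $\alpha=p/(p+1)$, with $W^\alpha\le\Lambda$. Let $Y\succ0$ and $Z=Y^{-1}$,
and define
\[
\phi(a)=\min\{a,a^\alpha/\Lambda\},\qquad\Psi(X)=\tr\phi\big(Z^{(p+1)/2}XZ^{(p+1)/2}\big).
\]
If $0\preceq X\preceq WI$, then $\Phi(Y)-\Phi(Y+X)\ge\frac12\min\{p,1\}\Psi(X)$.
\end{lemma}
\begin{proof}
Let $(e_i)$ be an orthonormal eigenbasis of $X^{1/2}ZX^{1/2}$. Put $u_i=X^{1/2}e_i$,
$\gamma_i=u_i^TZu_i$ and $a_i=u_i^TZ^{p+1}u_i$. The Woodbury identity gives
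\[
(Y+X)^{-1}=Z-E,\qquad E=\sum_i\frac{Zu_iu_i^TZ}{1+\gamma_i}.
\]
We claim that
\[
\tr Z^p-\tr(Z-E)^p\ge\min\{p,1\}\tr(Z^{p-1}E)=\min\{p,1\}\sum_i\frac{a_i}{1+\gamma_i}.
\]
For $p\le1$, this is the concavity of $M\mapsto\tr M^p$. For $p\ge1$, write
$Z-E=Z^{1/2}UZ^{1/2}$ with $0\preceq U\preceq I$. By Lieb--Thirring,
$\tr(Z-E)^p\le\tr(Z^pU^p)\le\tr(Z^pU)=\tr(Z^{p-1}(Z-E))$.

H\"older's inequality and $\|u_i\|^2\le W$ give
$\gamma_i\le a_i^{1-\alpha}W^\alpha\le\Lambda a_i^{1-\alpha}$. Thus
$a_i/(1+\gamma_i)\ge\phi(a_i)/2$. The $a_i$ are the diagonal entries of $X^{1/2}Z^{p+1}X^{1/2}$ in the
basis $(e_i)$, and this matrix has the same eigenvalues as $Z^{(p+1)/2}XZ^{(p+1)/2}$. Since $\phi$ is
concave, $\sum_i\phi(a_i)\ge\Psi(X)$.
\end{proof}

\begin{lemma}\label{lemma:select}
Let $H_{b,j}$, for $b$ in a finite set $Q$ and $0\le j\le h$, be PSD matrices of the same order,
at most $d$. Suppose that $\sum_{j=0}^hH_{b,j}\succeq I$ for each $b$, and that $\|H_{b,j}\|\le W$
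for $j\ge1$. Suppose also that
\[
0<\delta\le\frac12,\qquad0<\Lambda\le\frac{|Q|}{32h\ln(2d/\delta)},\qquad
0<W\le\Lambda^{1+\ln(1/\delta)/\ln(2d)} .
\]
Then there are $j_b\in[h]$ with $\sum_{b\in Q}(H_{b,0}+H_{b,j_b})\succeq(\delta\Lambda/2)I$.
\end{lemma}
\begin{proof}
Let $p=\ln(2d)/\ln(1/\delta)$. Then $W^\alpha\le\Lambda$, $\delta^{-p}=2d$ and $2^p\le2d$. Put
$\lambda=\delta\Lambda/2$ and $\Phi^*=(2\lambda)^{-p}=2d\Lambda^{-p}$. Start from
\[
Y=\lambda I+\sum_{b\in Q}H_{b,0},\qquad\text{so that}\qquad\Phi(Y)\le d\lambda^{-p}\le(2d)^2\Phi^* .
\]
Each step adds to $Y$ one matrix $H_{b,j}$ with $j\ge1$ and with $b$ not used before. It suffices
to reach $\Phi(Y)\le\Phi^*$. Indeed, then $Y\succeq2\lambda I$, and the remaining $j_b$ can be chosen
arbitrarily.

Suppose that $\Phi=\Phi(Y)>\Phi^*$ and that at least $|Q|/2$ indices are unused. Let $z_i$ be the
eigenvalues of $Z=Y^{-1}$. Then
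\[
\Psi(I)\ge\frac1\Lambda\sum_{i:z_i\ge1/\Lambda}z_i^p\ge\frac{\Phi-d\Lambda^{-p}}\Lambda\ge\frac\Phi{2\Lambda}.
\]
Since $\phi(a)\le a$ and $\sum_bH_{b,0}\preceq Y$, we have
$\sum_b\Psi(H_{b,0})\le\tr(Z^{p+1}Y)=\Phi$. So some unused $b$ has
$\Psi(H_{b,0})\le2\Phi/|Q|\le\Phi/(4\Lambda)$. The function $\Psi$ is monotone, and by Rotfel'd's
inequality it is subadditive. Hence $\Psi(I)\le\sum_{j=0}^h\Psi(H_{b,j})$, and some $j\ge1$ has
$\Psi(H_{b,j})\ge\Phi/(4h\Lambda)$. By Lemma~\ref{lemma:step}, adding this matrix multiplies $\Phi$
by at most $\exp(-\min\{p,1\}/(8h\Lambda))$.

We may take $\lceil|Q|/2\rceil$ such steps. That is enough, because
\[
\frac{\min\{p,1\}\,|Q|}{16h\Lambda}\ge2\min\{p,1\}\ln(2d/\delta)\ge2\ln(2d).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemma:greedy}]
Suppose that both conclusions fail. Since $k<2^h$, some $\sigma\in\{0,1\}^h$ is the pattern of no
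column. For $b\in Q$, split $y^{b,\sigma}$ by columns as $\sum_{j=0}^hy^{(b,j)}$. The vector
$y^{(b,0)}$ keeps the columns whose home is not $b$. For $j\ge1$, the vector $y^{(b,j)}$ keeps the
columns with home $b$ whose pattern first differs from $\sigma$ at stage $j$.

The matrices $H_{b,j}=B(y^{(b,j)})$ satisfy the hypotheses of Lemma~\ref{lemma:select}, since
$|Q|=q/2$, $\delta\ge\epsilon$ and $W=2kD/q$. We obtain stages $j_b$ such that
$\hat y=\sum_{b\in Q}(y^{(b,0)}+y^{(b,j_b)})$ has $B(\hat y)\succeq(\delta\Lambda/2)I$. Let
$J_b=\{j_b\}$ for $b\in Q$, and let $J_b=\{1\}$ otherwise. Parts 1, 3 and 2 of
Lemma~\ref{lemma:graph} give, in turn,
\[
\frac{\delta\Lambda}2\le(\Pi\hat y)(C)\le2\sum_{b\in Q}\off_{b,\sigma}(\Pi y^{b,\sigma})\le3\epsilon qh^2 .
\]
But $\delta\Lambda/2=\frac{400}{128}\epsilon qh^2>3\epsilon qh^2$.
\end{proof}

\subsection{Finding a Matching Reduction}
\label{sxn:upper}

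For a symmetric matrix $M$ of order $m$, let $M^{(a)}$ act as $M$ on the $a$-th factor of
$(\R^m)^{\otimes t}$ and as the identity on the others. Let
$M^{[t]}=\frac1t\sum_{a=1}^tM^{(a)}$. This map is linear, and $\lmin(M^{[t]})=\lmin(M)$. We write
$\min\{M,\theta\}$ for $M$ with its eigenvalues truncated at $\theta$. The following is our
substitute for~\eqref{eq:scalar}.

\begin{lemma}\label{lemma:tensor}
Let $G_1,\ldots,G_n$ be PSD, with $I\preceq\sum_iG_i\preceq\Gamma I$. Let $\gamma>0$ and
$\theta=(1+\Gamma/t)/\gamma$. Then
\[
(1+\gamma)\sum_i\min\{G_i^{[t]},\theta\}\succeq I .
\]
\end{lemma}
\begin{proof}
Let $G=\sum_iG_i$, $H_a=\frac1t\sum_{a'\ne a}G^{(a')}$ and $f(u)=1/\max\{u,1\}$. Define
\[
F_i=\frac1t\sum_{a=1}^tG_i^{(a)}f(H_a).
\]
The matrices $G_i^{(a)}$ and $f(H_a)$ act on different factors, and $0\le f\le1$. So
$0\preceq F_i\preceq G_i^{[t]}$. The sum $\sum_iF_i=\frac1t\sum_aG^{(a)}f(H_a)$ is diagonal in a basis
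of tensor products of eigenvectors of $G$. On a product with eigenvalues
$g_1,\ldots,g_t\in[1,\Gamma]$ of mean $u$, its eigenvalue is $\frac1t\sum_ag_af(u-g_a/t)$. This is at
least $uf(u)=1$ and at most $uf(u-\Gamma/t)\le1+\Gamma/t$. Hence $\sum_iF_i\succeq I$, and
$F_i\preceq\gamma\theta I$ for each $i$.

Let $P$ project onto the eigenspaces of $G_i^{[t]}$ with eigenvalue at most $\theta$, and let
$P'=I-P$. By Cauchy--Schwarz for the form $F_i$,
\[
F_i\preceq(1+\gamma)PF_iP+(1+1/\gamma)P'F_iP'
\preceq(1+\gamma)\big(PG_i^{[t]}P+\theta P'\big).
\]
The last bracket is $\min\{G_i^{[t]},\theta\}$. Now sum over $i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Scale the $A_i$ so that $\opt(\vone)=1$; then $1\le\opt(c)\le2$. We first make the norms
polynomially bounded, a customary step for positive SDPs (compare~\cite{JY11}). Let
$\gamma=\epsilon/4$ and $\beta=\gamma/n$, and put
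\[
V=I+\beta\sum_iA_i,\qquad\tilde A_i=V^{-1/2}A_iV^{-1/2}\preceq I/\beta .
\]
If $x\ge0$ and $\sum_ix_i\tilde A_i\succeq I$, then $\sum_ix_iA_i\succeq V\succeq I$, so $x\in K$.
Conversely, let $x^*$ be optimal for $c$, and let $\tilde x=x^*+\beta\vone$. Then
\[
\sum_i\tilde x_i\tilde A_i\succeq I,\qquad\tilde x_i\ge\beta,\qquad\vone^T\tilde x\le3,\qquad
c^T\tilde x\le(1+2\gamma)\opt(c).
\]
For the first reduction, take $\lceil3/\beta\rceil$ copies of the column with matrix
$\beta\tilde A_i$ and vector $\beta e_i$, for each $i$. Spreading the weight $\tilde x_i/\beta$ over
these copies gives (R3).

For the second, let $\Gamma=3/\beta$ and $\theta=(1+\Gamma/t)/\gamma$. For each $i$ and each integer
power of two $u\in[\beta,4]$, take $\lceil2\theta\rceil$ copies of the column
\[
B_{(i,u)}=\frac1\theta\min\{u\tilde A_i^{[t]},2\theta\},\qquad\pi_{(i,u)}=\frac u\theta e_i .
\]
The number of columns is as claimed, and (R1) holds with $D=2$. For $y\ge0$ and $x=\Pi y$, we have
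$B(y)\preceq(\sum_ix_i\tilde A_i)^{[t]}$, which gives (R2).

For (R3), choose for each $i$ the scale $u$ with $u/2<\tilde x_i\le u$. Spread the weight
$(1+\gamma)\theta\tilde x_i/u\le2\theta$ evenly over the copies of $(i,u)$. Then $y\in[0,1]^k$ and
$\Pi y=(1+\gamma)\tilde x$, which costs at most $(1+\epsilon)\opt(c)$. Finally,
\[
B(y)\succeq(1+\gamma)\sum_i\min\{\tilde x_i\tilde A_i^{[t]},\theta\}\succeq I
\]
by Lemma~\ref{lemma:tensor} with $G_i=\tilde x_i\tilde A_i$.
\end{proof}

\appendix
\section{Missing Proofs}
\label{App:proofs}

The construction below is that of~\cite{WRM16}, written in base $D$. We include it to verify that
Theorem~\ref{thm:lp} is tight under Definition~\ref{def:red}.

\begin{lemma}
Let $0<\epsilon\le1$, $D\ge2$ and $\nu=\lceil\log(4n/\epsilon)/\log D\rceil$. Every covering LP has a
linear $(\epsilon,D)$-reduction with $\nu n$ columns and $\nu N$ non-zeros.
\end{lemma}
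\begin{proof}
Scale $A$ so that $\opt(\vone)=1$. For each $i$ and each $u\in\{2,2D^{-1},\ldots,2D^{1-\nu}\}$, take a
column with entries $\min\{uA_{ji},D\}$ and vector $ue_i$. Conditions (R1) and (R2) are immediate.
An optimal $x$ for $c\in[1,2]^n$ has $x_i\le2$. Raise each $x_i$ to at least
$2D^{-\nu}\le\epsilon/(2n)$, at a total cost of at most $\epsilon\le\epsilon\opt(c)$. Choose $u$ with
$u/D\le x_i\le u$, and put weight $x_i/u$ on column $(i,u)$. This column contributes at least
$\min\{A_{ji}x_i,1\}$ to row $j$, so~\eqref{eq:scalar} gives (R3).
\end{proof}

\end{document}
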